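\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}

\title{Regret of Online Proportional Response in Stochastic Fisher Markets: a Proof by One Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textbf{Problem Definition:} The main theorem of Yang, Lee, Chen and Lin (2024) concerns online proportional response with $N$ buyers, $M$ items and i.i.d.\ values over $T$ periods. It asserts a fairness regret of at most $\log MN$ and an individual regret of $\mathcal{O}(\sqrt T)$. We look for a simpler proof.
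\textbf{Methodology/results:} We solve the update rule for the values and substitute the result into the objective. In a few lines, this bounds the fairness regret of the update periods by $\log N$, for every sequence of values. This constant is optimal. The same lemma gives the asserted individual bound when the noise is zero or small relative to the horizon, and a bound with a noise term in general. The theorem as printed cannot be proved in full: a $2\times2$ market shows that the fairness bound must omit the initial period, that it holds for only one of two expressions equated in the original definition, and that individual regret can grow linearly under arbitrarily small fixed noise.
\textbf{Managerial implications:} The aggregate guarantee needs no model of how values change. It does not protect each buyer from a persistent loss caused by noise.
\end{abstract}

\section{Introduction}
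In a linear Fisher market, buyers spend fixed budgets on divisible items. Proportional response lets them reach an equilibrium without revealing their values: each buyer splits her budget in proportion to the utility that the items gave her in the last round. Yang, Lee, Chen and Lin \cite{yang} studied this rule when the values are redrawn in every period. Their main result \cite[Theorem 4.1]{yang}, which we call \emph{the original theorem}, states that for i.i.d.\ input and initial bids $1/(MN)$,
\begin{equation}\label{original}
\text{fairness regret}\le\log MN,\qquad
\text{individual regret}\le\frac{\overline v}{\underline p}\sqrt{2T\log MN}.
\end{equation}
Here $\overline v$ bounds the values from above and $\underline p$ bounds the equilibrium prices from below. Their proof treats the rule as online mirror descent. We show that no optimization theory is needed for the first bound, and we correct the parts of \eqref{original} that are false.

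\subsection{Main Contributions}
\noindent\textbf{A proof by one substitution.} The proof of the fairness bound in \cite{yang} uses a Bregman expansion of the objective, a relative smoothness inequality taken from \cite{bdx}, a Lagrangian solution of the proximal step, the three-point inequality, convexity, and a martingale argument. We replace all of these by one identity, which is the update rule substituted into the objective (Lemma~\ref{key}). The only tool is the nonnegativity of relative entropy. The bound improves from $\log MN$ to $\log N$, and it holds for arbitrary values, budgets and comparators.

\medskip\noindent\textbf{Individual regret from the same lemma.} With equal budgets and noise of magnitude at most $\sigma$, we bound the individual regret by
\[
\frac{\overline v}{\underline p}\Bigl(\sqrt{2T(\log N)/N}+2\sigma T\Bigr)
\]
(Theorem~\ref{main}). This implies the second bound in \eqref{original} whenever $25\sigma^2T\le\log MN$. No comparison between the Shmyrev and Eisenberg--Gale programs is imported.

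\medskip\noindent\textbf{Necessary corrections.} We do not prove the original theorem word for word, because it is false in three respects (Proposition~\ref{counter}).
\begin{enumerate}
\item The initial period, in which nobody has yet responded to a value, can alone cost more than $\log MN$.
\item The fairness regret is defined in \cite{yang} by two expressions that are declared equal. They differ, and the second can grow linearly in $T$.
\item The individual regret can grow linearly in $T$, so a linear noise term is unavoidable.
\end{enumerate}
The argument of \cite{yang} does bound the first expression, summed over the update periods. We prove that statement at full strength, with a better constant, and we prove corrected forms of the others.

\subsection{Related Work}
\paragraph{Proportional response in static markets.} Zhang \cite{zhang} proved convergence by computing the one-step change of the relative entropy between equilibrium bids and current bids. Cheung, Cole and Tao \cite{cct} extended this computation to gross substitutes utilities. Birnbaum, Devanur and Xiao \cite{bdx} identified the dynamics as mirror descent on Shmyrev's program \cite{shmyrev}, and this is the analysis adapted in \cite{yang}. Huang and Rebentrost \cite{hr} gave another proof of the static rate. They interlace the Shmyrev and Eisenberg--Gale objectives and bound the latter by a telescoping sum.

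The arguments of \cite{zhang} and \cite{hr} are the closest to ours. For constant values, the left inequality of Lemma~\ref{key} is one half of that interlacing, and the right inequality at an equilibrium is essentially Zhang's estimate. What we add is that both come from a single identity evaluated at two points, and that this identity uses no property of the comparator. The second fact is what the online problem requires, since the benchmark is generally not an equilibrium for the values of any one period.

\paragraph{Multiplicative algorithms.} Telescoping the logarithms of the factors in a multiplicative update is a classical idea. It goes back to Arimoto \cite{arimoto} and underlies the theory of Csisz\'ar and Tusn\'ady \cite{ct}. Zhao \cite{zhao} used it for a short analysis of Cover's portfolio algorithm \cite{cover}. We apply it to the allocation of each item.

\paragraph{Markets that change over time.} Cheung, Hoefer and Nakhe \cite{chn} studied how closely proportional response tracks a moving equilibrium. Here, as in \cite{yang}, the benchmark is fixed. We know of no treatment of the original theorem other than \cite{yang}.

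\subsection{Notations}
Logarithms are natural, $a_+=\max\{a,0\}$, and a logarithm with coefficient zero contributes zero. For probability vectors, $D(\bp,\mathbf q)=\sum_jp_j\log(p_j/q_j)$ is the relative entropy. It is nonnegative because $\log z\le z-1$. For a buyer-by-item matrix $\bx$, we write $\bx_i$ for row $i$ and $\bx_{\cdot j}$ for column $j$.

\section{Preliminaries}
\subsection{Static Linear Fisher Markets}
There are $N$ buyers with budgets $B_i>0$, where $\sum_iB_i=1$, and $M$ items in unit supply. The feasible bids form the set
\[
K=\Bigl\{\bb\in\mathbb R_+^{N\times M}:\ \sum_jb_{ij}=B_i\text{ for all }i\Bigr\}.
\]
Bids determine prices $p_j=\sum_ib_{ij}$ and allocations $x_{ij}=b_{ij}/p_j$. Thus $\bp$ and each column $\bx_{\cdot j}$ are probability vectors.

For values $g_{ij}>0$, Shmyrev's program minimizes
\begin{equation}\label{Phi}
\Phi(\bb)=\sum_{i,j}b_{ij}\log\frac{p_j}{g_{ij}}
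\end{equation}
over $K$. Let $\bb^*$ be a minimizer, with prices $\bp^*$ and allocation $\bx^*$. These prices are positive, since $p\log p$ has slope $-\infty$ at $0$. As $\partial\Phi/\partial b_{ij}=1-\log(g_{ij}/p_j)$, buyer $i$ bids only on items that attain $\beta_i^*:=\max_jg_{ij}/p_j^*$. Hence
\begin{equation}\label{eq}
g_{ij}\le\beta_i^*p_j^*,\qquad
\langle\bg_i,\bx_i^*\rangle=B_i\beta_i^*,\qquad
\Phi(\bb^*)=-\sum_iB_i\log\beta_i^*.
\end{equation}
The fairness bound will not need these facts.

\subsection{Online Linear Fisher Markets}
Supplies and budgets are renewed in each period $t=1,\dots,T$. Buyer $i$ observes her values $v_{ij,t}>0$ and then bids. The bids $\bb_t\in K$ produce prices $\bp_t$ and an allocation $\bx_t$. The objective of period $t$, written $\varphi(\bb,\varepsilon_t)$ in \cite{yang}, is
\begin{equation}\label{phi}
\varphi_t(\bb)=\sum_{i,j}b_{ij}\log\frac{p_j}{v_{ij,t}}.
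\end{equation}

\section{Proportional Response for Online Fisher Markets}
\subsection{Online Proportional Response}
The initial bids are $b_{ij,1}=B_i/M$, so that $x_{ij,1}=B_i$. The original theorem concerns the case $B_i=1/N$. For $t\ge2$, the buyers bid
\begin{equation}\label{update}
b_{ij,t}=\frac{v_{ij,t}\,x_{ij,t-1}}{\beta_{i,t}},\qquad\text{where}\quad
\beta_{i,t}=\frac{\langle\bv_{i,t},\bx_{i,t-1}\rangle}{B_i}.
\end{equation}
All bids stay positive. Since $b_{ij,t}=p_{j,t}x_{ij,t}$, the rule can be solved for the value:
\begin{equation}\label{sub}
v_{ij,t}=\beta_{i,t}\cdot p_{j,t}\cdot\frac{x_{ij,t}}{x_{ij,t-1}}.
\end{equation}
Inside \eqref{phi}, the first factor contributes the same amount for all feasible bids, the second gives a relative entropy, and the third telescopes. This yields our only lemma, proved in Appendix~\ref{appA}.

\begin{lemma}\label{key}
For every sequence of positive values, every $T$ and every $\bb\in K$,
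\[
\sum_{t=2}^T\varphi_t(\bb_t)\ \le\ -\sum_{t=2}^T\sum_iB_i\log\beta_{i,t}\ \le\ \sum_{t=2}^T\varphi_t(\bb)+\log N.
\]
\end{lemma}

\subsection{Assumptions and Performance Metrics}
The hypotheses of the original theorem imply the following assumption.

\begin{assumption}\label{iid}
The matrices $\bv_1,\bv_2,\dots$ are i.i.d., with entries in an interval $[\underline v,\overline v]\subset(0,\infty)$.
\end{assumption}

Put $g_{ij}=\exp\E\log v_{ij,t}$. Then $\E\varphi_t(\bb)=\Phi(\bb)$ for each fixed $\bb$, so $\bb^*$ is the benchmark of \cite{yang}. The gradient noise of \cite{yang} is $\varepsilon_{ij,t}=\log(g_{ij}/v_{ij,t})$, which is bounded and has mean zero. Fix constants $\sigma$ and $\underline p$ with
\[
|\varepsilon_{ij,t}|\le\sigma,\qquad 0<\underline p\le\min_jp_j^*.
\]
The \emph{fairness regret} $\mathcal F$, the \emph{mean-market gap} $\mathcal G$ and the \emph{individual regret} $\mathcal R_i$ are
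\[
\mathcal F=\sum_{t=2}^T\bigl(\E\varphi_t(\bb_t)-\Phi(\bb^*)\bigr),\qquad
\mathcal G=\sum_{t=2}^T\bigl(\E\Phi(\bb_t)-\Phi(\bb^*)\bigr),\qquad
\mathcal R_i=\sum_{t=1}^T\E\langle\bv_{i,t},\bx_i^*-\bx_{i,t}\rangle.
\]

The definition of $\mathcal R_i$ is that of \cite{yang}. The quantities $\mathcal F$ and $\mathcal G$ correspond to the two expressions equated there. They differ because $\bb_t$ depends on $\bv_t$.

In \cite{yang} those two sums start at $t=1$, which adds the constant $\Phi(\bb_1)-\Phi(\bb^*)$ to each. However, the one-step inequality summed there \cite[Proposition E.1]{yang} applies only to periods with an update. If the uniform bids are placed at time $0$ and \eqref{update} is used from period $1$, our bounds on $\mathcal F$ and $\mathcal G$ cover all $T$ periods, by a shift of the index.

\section{Stationary Input}
The following is the corrected form of the original theorem. Its proof is in Appendix~\ref{appB}.

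\begin{theorem}\label{main}
Under Assumption~\ref{iid}, online proportional response satisfies, for every $T\ge1$:
\begin{enumerate}
\item[(a)] $\mathcal F\le\log N\le\log MN$;
\item[(b)] $\mathcal R_i\le(\overline v/\underline p)\bigl(\sqrt{2B_iT\log N}+2\sigma T\bigr)$ for every buyer $i$;
\item[(c)] $\mathcal G\le\log N+\sigma^2(T-1)$.
\end{enumerate}
\end{theorem}

To compare (b) with \eqref{original}, let $B_i=1/N$. Then $2B_i\log N\le\log MN$. If $25\sigma^2T\le\log MN$, the bracket in (b) is at most $\frac75\sqrt{T\log MN}$, and the original individual bound follows because $\frac75<\sqrt2$. Without noise, (b) improves that bound by a factor of at least $\sqrt N$.

\section{Non-stationary Input}
Lemma~\ref{key} holds on every sample path. Corrupted, ergodic and periodic inputs therefore need no separate analysis of $\mathcal F$.

\begin{corollary}\label{nonstat}
Let $T\ge2$, and let $(\bv_t)$ be any random process with entries in $[\underline v,\overline v]$. Define $\Phi$ from the time-averaged distribution, that is, by $\log g_{ij}=\frac1{T-1}\sum_{t=2}^T\E\log v_{ij,t}$. Then $\mathcal F\le\log N$.
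\end{corollary}

We make no claim about $\mathcal G$ or $\mathcal R_i$ for such inputs.

\section{Examples}
The examples below show that the corrections are needed and that the constant in Theorem~\ref{main}(a) is optimal. The proofs are in Appendix~\ref{appC}.

Consider two buyers with budgets $1/2$ and two items, with values
\begin{equation}\label{market}
\bv_{1,t}=(r_t,\,1),\qquad\bv_{2,t}=(1/1000,\,1).
\end{equation}
The $r_t$ are independent and equal $e^{\sigma}/5$ or $e^{-\sigma}/5$ with probability $1/2$ each.

\begin{proposition}\label{counter}
For $0\le\sigma\le\log20$, the market \eqref{market} satisfies all the hypotheses of the original theorem. Moreover:
\begin{enumerate}
\item[(a)] if $\sigma=0$, then $\sum_{t=1}^T(\varphi_t(\bb_t)-\Phi(\bb^*))>\log MN$ for every $T\ge1$;
\item[(b)] if $\sigma=\log20$, then $\mathcal G\ge(T-1)/20$ and $\mathcal R_1\ge T/20$ for every $T\ge1$;
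\item[(c)] if $0<\sigma\le\log2$, then $\liminf_{T\to\infty}\mathcal R_1/T>0$.
\end{enumerate}
\end{proposition}

By (c), no fixed positive limit on the noise restores the $\mathcal O(\sqrt T)$ bound. The proof in \cite{yang} derives that bound from $\mathcal G$, whereas its telescoping argument controls $\mathcal F$.

\begin{proposition}\label{sharp}
For every $N\ge2$, the supremum of $\mathcal F$ over all horizons and all noise-free markets with $N$ buyers of equal budget is $\log N$.
\end{proposition}

\section{Conclusions and Future Works}
The fairness guarantee of online proportional response follows from the factorization \eqref{sub}, with no appeal to mirror descent or to the distribution of the input. The guarantee for a single buyer does depend on the noise. We have not determined the best dependence on $\sigma$ in Theorem~\ref{main}(b), nor whether a damped update has sublinear individual regret under fixed noise.

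\appendix
\section{Proofs in Section 3}\label{appA}
\subsection{Proof of Lemma~\ref{key}}
\begin{proof}
Substitute \eqref{sub} into \eqref{phi}. For every $\bb\in K$, with prices $\bp$, and every $t\ge2$, this gives
\begin{equation}\label{identity}
\varphi_t(\bb)=-\sum_iB_i\log\beta_{i,t}+D(\bp,\bp_t)-\sum_{i,j}b_{ij}\log\frac{x_{ij,t}}{x_{ij,t-1}}.
\end{equation}
At $\bb=\bb_t$, the middle term vanishes and the last sum equals $\sum_jp_{j,t}D(\bx_{\cdot j,t},\bx_{\cdot j,t-1})\ge0$. This proves the left inequality. For the right one, drop $D(\bp,\bp_t)\ge0$ and add over $t$. The last sums telescope to
\[
\sum_{i,j}b_{ij}\log\frac{x_{ij,T}}{B_i}\le\sum_iB_i\log\frac1{B_i}\le\log N.\qedhere
\]
\end{proof}

\noindent\textbf{Remark.} The lemma also holds with $\log M$ in place of $\log N$. If we keep the single term $D(\bp,\bp_T)$, the quantity to be bounded becomes $\sum_{i,j}b_{ij}\log\frac{b_{ij,T}}{B_ip_j}\le\sum_jp_j\log\frac1{p_j}\le\log M$.

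\section{Proofs in Sections 4 and 5}\label{appB}
\subsection{Proof of Theorem~\ref{main}(a) and Corollary~\ref{nonstat}}
\begin{proof}
Put $\bb=\bb^*$ in Lemma~\ref{key} and take expectations. In both settings, $\sum_{t=2}^T\E\varphi_t(\bb^*)=(T-1)\Phi(\bb^*)$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}(b)}
\begin{proof}
Run the process for $T+1$ periods. Take expectations in the right inequality of Lemma~\ref{key} at $\bb^*$, and use \eqref{eq}:
\begin{equation}\label{b1}
\sum_{t=1}^T\sum_kB_k\,\E\log\frac{\beta_k^*}{\beta_{k,t+1}}\le\log N.
\end{equation}
Let $z_{k,t}=\langle\bg_k,\bx_{k,t}\rangle/(B_k\beta_k^*)$, the fraction of her equilibrium utility that buyer $k$ receives at the values $\bg$. A variable $\varepsilon\in[-\sigma,\sigma]$ of mean zero has $\E e^{-\varepsilon}\le\cosh\sigma\le e^{\sigma^2/2}$, so $\E v_{kj,t+1}\le e^{\sigma^2/2}g_{kj}$. Since $\bv_{t+1}$ is independent of $\bx_t$, Jensen's inequality conditional on $\bx_t$ gives
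\begin{equation}\label{b2}
\E\log\frac{\beta_{k,t+1}}{\beta_k^*}\le\E\log z_{k,t}+\frac{\sigma^2}2.
\end{equation}
By \eqref{eq}, $\sum_kB_kz_{k,t}\le\sum_{k,j}p_j^*x_{kj,t}=1$. The inequality $-\log z\ge(1-z)+\frac12(1-z)_+^2$, valid for $z>0$, therefore yields
\begin{equation}\label{b3}
\frac{B_i}2(1-z_{i,t})_+^2\le-\sum_kB_k\log z_{k,t}.
\end{equation}
Together, \eqref{b1}--\eqref{b3} give $B_i\sum_{t=1}^T\E(1-z_{i,t})_+^2\le2\log N+\sigma^2T$. By Cauchy--Schwarz and $\beta_i^*\le\overline v/\underline p$,
\begin{align*}
\sum_{t=1}^T\E\langle\bg_i,\bx_i^*-\bx_{i,t}\rangle
=B_i\beta_i^*\sum_{t=1}^T\E(1-z_{i,t})
&\le\beta_i^*\sqrt{B_iT(2\log N+\sigma^2T)}\\
&\le\frac{\overline v}{\underline p}\Bigl(\sqrt{2B_iT\log N}+\sigma T\Bigr).
\end{align*}
Finally, $|v_{ij,t}-g_{ij}|\le\overline v\sigma$ by the mean value theorem, and $M\le1/\underline p$ because the prices sum to $1$. Replacing $\bg_i$ by $\bv_{i,t}$ thus adds at most $M\overline v\sigma\le\sigma\overline v/\underline p$ per period.
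\end{proof}

\subsection{Proof of Theorem~\ref{main}(c)}
\begin{proof}
Fix $t\ge2$. For each buyer $i$, let $\mathbf q_i(\lambda)$ be the probability vector with entries proportional to $g_{ij}x_{ij,t-1}e^{-\lambda\varepsilon_{ij,t}}$, and put $m_i(\lambda)=-\sum_jq_{ij}(\lambda)\varepsilon_{ij,t}$. Since $\bb_{i,t}=B_i\mathbf q_i(1)$,
\[
\Phi(\bb_t)-\varphi_t(\bb_t)=-\sum_{i,j}b_{ij,t}\varepsilon_{ij,t}=\sum_iB_im_i(1).
\]
The vector $\mathbf q_i(0)$ is independent of $\varepsilon_t$, so $\E m_i(0)=0$. The derivative $m_i'(\lambda)$ is the variance of $j\mapsto\varepsilon_{ij,t}$ under $\mathbf q_i(\lambda)$, which is at most $\sigma^2$. Hence $\E m_i(1)\le\sigma^2$, and $\mathcal G\le\mathcal F+\sigma^2(T-1)$. Now apply (a).
\end{proof}

\section{Proofs in Section 6}\label{appC}
\subsection{Proof of Proposition~\ref{counter}}
\begin{proof}
Write $\eta=1/1000$. We have $\bg_1=(1/5,1)$ and $\bg_2=(\eta,1)$. With $\bp^*=(1/6,5/6)$, definition \eqref{Phi} becomes
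\begin{equation}\label{explicit}
\Phi(\bb)=\log\tfrac56+D(\bp,\bp^*)+b_{21}\log200.
\end{equation}
The unique minimizer is $\bb_1^*=(1/6,1/3)$, $\bb_2^*=(0,1/2)$, with value $\log\frac56$. It gives buyer $1$ the bundle $(1,2/5)$, so her regret in period $t$ is
\begin{equation}\label{loss}
r_t(1-x_{11,t})+\tfrac25-x_{12,t}\ \ge\ \tfrac25-x_{12,t}.
\end{equation}

We claim that $x_{11,t}\ge\frac12\ge x_{12,t}$ for all $t$. This holds at $t=1$. If it holds at $t-1$, then \eqref{update} gives
\begin{equation}\label{ratios}
\frac{b_{11,t}}{b_{12,t}}\ge r_t\ge\eta\ge\frac{b_{21,t}}{b_{22,t}}.
\end{equation}
The budgets are equal, so $b_{11,t}\ge b_{21,t}$ and $b_{12,t}\le b_{22,t}$, which proves the claim.

It follows that both utilities always lie in $[1/200,5]$. The values and equilibrium prices are positive and bounded, the noise is i.i.d., bounded and centered, and the initial bids are $1/4$. These are the hypotheses of the original theorem \cite[Assumptions 3.1 and 4.1]{yang}.

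\medskip\noindent\textbf{Part (a).} Here $\varphi_t=\Phi$, so every term of the sum is nonnegative. By \eqref{explicit}, the first term is
\[
\tfrac12\log\tfrac95+\tfrac14\log200=\tfrac14\log648>\log4.
\]

\noindent\textbf{Part (b).} Here $r_t\in\{4,1/100\}$. Suppose that $t\ge2$ and $r_t=4$. By \eqref{ratios}, $b_{11,t}\ge2/5$, $b_{12,t}\le1/10$ and $b_{22,t}\ge2/5$. Hence $p_{1,t}\ge2/5$ and $x_{12,t}\le1/5$.

On this event, Pinsker's inequality $D(\bp,\mathbf q)\ge2(p_1-q_1)^2$ and \eqref{explicit} give $\Phi(\bb_t)-\Phi(\bb^*)\ge2(7/30)^2>1/10$. The event has probability $1/2$ and the gap is never negative, so $\mathcal G\ge(T-1)/20$.

Similarly, $\E x_{12,t}\le\frac12\bigl(\frac15+\frac12\bigr)=\frac7{20}$ for $t\ge2$. By \eqref{loss}, each such period adds at least $1/20$ to $\mathcal R_1$. The first period adds $\frac12\E r_1-\frac1{10}>\frac1{20}$.

\medskip\noindent\textbf{Part (c).} Here $1/10\le r_t\le2/5$. Put $y_t=1/x_{12,t}=1+b_{22,t}/b_{12,t}$. By \eqref{update},
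\begin{equation}\label{rec}
y_t=1+2b_{22,t}\,(1+r_tx_{11,t-1}y_{t-1}).
\end{equation}
Since $y_1=2$ and $y_t\le2+\frac25y_{t-1}$, we have $y_t\le4$ for all $t$.

The ratio $x_{21,t}x_{12,t}/(x_{11,t}x_{22,t})$ starts at $1$, and each update multiplies it by $\eta/r_t\le1/100$. Hence $b_{21,t}\le x_{21,t}\le4\cdot100^{1-t}$. So $2b_{22,t}$ and $x_{11,t}$ tend to $1$, and \eqref{rec} reads $y_t=2+r_ty_{t-1}+o(1)$, uniformly over sample paths.

We now use the standard time reversal for such recursions (see \cite{vervaat}). As $r_t\le2/5$, unrolling gives
\[
y_t=2(1+r_t+r_tr_{t-1}+\dots+r_t\cdots r_2)+o(1).
\]
Thus $y_t$ converges in distribution to the bounded variable $Y=2(1+r_1+r_1r_2+\cdots)$. We have $Y=2+r_1Y'$, where $Y'$ is distributed as $Y$ and is independent of $r_1$. In particular $Y$ is not constant, and
\[
\E\log(1-2/Y)=\E\log(r_1Y'/Y)=\E\log r_1=\log\tfrac15.
\]
The strict form of Jensen's inequality gives $\E[1-2/Y]>1/5$. Therefore $\lim_t\E x_{12,t}=\E[1/Y]<2/5$, and \eqref{loss} completes the proof.
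\end{proof}

\subsection{Proof of Proposition~\ref{sharp}}
\begin{proof}
The upper bound is Theorem~\ref{main}(a). For the lower bound, take $M=N$ and $\theta>0$, with constant values $v_{ii}=e^\theta$ and $v_{ij}=1$ for $j\ne i$. Then $\Phi(\bb)=\sum_jp_j\log p_j-\theta\sum_ib_{ii}$, whose minimum is $-\log N-\theta$. By symmetry the prices stay uniform, and \eqref{update} gives
\[
x_{ii,t}=\frac{e^{\theta(t-1)}}{e^{\theta(t-1)}+N-1}.
\]
Period $t$ contributes $\theta(1-x_{ii,t})$ to $\mathcal F$. Letting first $T\to\infty$ and then $\theta\to0$, we obtain
\[
\mathcal F\ \longrightarrow\ \sum_{k\ge1}\frac{\theta(N-1)}{e^{k\theta}+N-1}\ \longrightarrow\ \int_0^\infty\frac{N-1}{e^s+N-1}\,ds=\log N.\qedhere
\]
\end{proof}

\end{document}
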